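# On the Large Sample Limit of Clustering Stability: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability based model selection clusters independent samples, and prefers the model whose clusterings disagree least. For large samples the disagreement typically vanishes under every model, so it is not obvious that the comparison stays meaningful. Shamir and Tishby proved that it does, for regular clustering frameworks which obey a central limit theorem. The estimated disagreement, multiplied by the square root of the sample size, concentrates around an explicit integral over the cluster boundaries.

In this paper, we give a short and self-contained proof of their theorem. One change of variables and dominated convergence show that the distance between two nearby clusterings is, to first order, a seminorm of the difference between their parameters. The theorem then follows from Chebyshev's inequality. The argument needs less regularity than the original and identifies the limit distribution of the estimator. It also improves the failure probability for $q$ sample pairs from $o(q^{-1/2})$ to exponentially small in $q$.

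## 1 Introduction

A common way to choose the number of clusters is to run a clustering algorithm on several samples and measure how much the answers differ. Ben-David, von Luxburg and Pál [1] identified a difficulty with this approach. If the algorithm optimizes an objective with a unique population optimum, the differences tend to zero whether or not the model is appropriate. See [11] for a survey.

Shamir and Tishby showed that the information survives at the scale $1/\sqrt m$, where $m$ is the sample size. They did so for an example in [8], and for $k$-means in [9], where they also found the limit distribution. Their general result, Theorem 1 of [10], covers any sufficiently regular framework with asymptotically normal parameters. Its proof, in the supplement to [10], computes the *expected* mass which switches clusters inside thin strips around the boundaries. This takes a normal approximation which is uniform over the strips, separate estimates where strips meet or end, and a large deviation argument in which the strip width grows with the number of sample pairs.

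In this paper, we do the geometry first, for *fixed* parameters. We use the difference between two association functions as a coordinate across their common boundary, and magnify that coordinate. In the limit, the points which switch clusters form one interval above each boundary point, and we integrate its length. Edges and junctions form a null set, which dominated convergence ignores. Randomness enters only afterwards, through a continuous function of finitely many asymptotically normal vectors.

The ingredients have a history. Magnifying a neighborhood of a boundary is the idea behind Khmaladze's differentiation of sets [4], extended to general boundaries in [5] by means of a local Steiner formula. Surface integrals appear as derivatives of the mass of a moving region in [6], [2] and [3]. Closest to our plan is the work of Sadhu, Goldfeld and Kato [7] on semidiscrete optimal transport. They compute a directional derivative of the distance between two partitions and then apply the delta method. Their cells are polyhedra whose faces move in parallel, and their proof analyzes the facial structure. Our contribution is an elementary argument for curved boundaries, which needs no description of how they meet, and the resulting proof of the theorem of [10]. We use none of these results, only standard calculus and probability.

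All proofs are given in full in the supplementary material which follows the references.

## 2 Problem Setting and Notation

We work in the setting of [10]. Data are drawn from a distribution $\mathcal D$ on a compact set $\mathcal X\subset\mathbb R^n$. We regard its density $p$ as a Borel function on $\mathbb R^n$ which vanishes outside $\mathcal X$. Given $m$ i.i.d. points, the algorithm $\mathtt{A_k}$ returns a parameter $\hat\theta$ in an open set $\Theta\subseteq\mathbb R^d$.

Each $\theta$ determines an association function $f_\theta=(f_{\theta,1},\dots,f_{\theta,k}):\mathcal X\to\mathbb R^k$, jointly measurable in $\theta$ and $x$. The label of $x$ is $c_\theta(x):=\operatorname{argmax}_i f_{\theta,i}(x)$. Ties may be kept as sets or broken by any measurable rule. For a measure of dis-association, replace $f$ by $-f$. The *switching set* of two parameters is
$$\Delta(\theta,\theta'):=\{x\in\mathcal X: c_\theta(x)\ne c_{\theta'}(x)\},$$
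and the distance between the two clusterings is $\mathcal D(\Delta(\theta,\theta'))$.

The stability estimator uses $2q+1$ independent samples of size $m$, obtained by randomly splitting one i.i.d. sample. Independent runs of $\mathtt{A_k}$ on the first $2q$ give pairs $(\hat\theta_\ell,\hat\theta'_\ell)$ for $\ell=1,\dots,q$. The last sample, $S^3$, is used to compare them:
$$\hat\eta^k_{m,q}:=\frac1q\sum_{\ell=1}^q\frac1m\sum_{x\in S^3}\mathbf 1\big(x\in\Delta(\hat\theta_\ell,\hat\theta'_\ell)\big).$$

Let $\theta_0\in\Theta$ denote the limit parameter. For $i<j$, define
$$g_{ij}:=f_{\theta_0,i}-f_{\theta_0,j},\qquad F_{ij}:=\Big\{x\in\mathcal X:\operatorname*{argmax}_a f_{\theta_0,a}(x)=\{i,j\}\Big\}.$$
Let $K_{ij}$ be the closure of $F_{ij}$, that is, the limit boundary together with its edge and junctions, and let $K:=\bigcup_{i<j}K_{ij}$.

We write $B_\epsilon(S)$ for the set of points of $\mathbb R^n$ at distance at most $\epsilon$ from $S$. Surface measure, meaning $(n-1)$-dimensional Hausdorff measure, is denoted by $\sigma$. For $n=1$ it is counting measure. The gradient $\nabla$ is always taken in $x$.

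## 3 Sufficient Conditions and the Limit of Clustering Stability Estimators

In this section, we state our hypotheses and results. The hypotheses are a weakened form of those in [10], as we check in Sec. 4.

**Conditions.**

1. ***Central Limit Condition:*** *$\sqrt m(\hat\theta-\theta_0)$ converges in distribution to a centered, possibly degenerate, Gaussian vector $Z$.*

2. ***Regularity Conditions:*** *For some open set $O\subseteq\mathbb R^n$ containing $K$:*

   (a) ***First Order Smoothness:*** *On $O\cap\mathcal X$, the function $f_{\theta_0}$ agrees with a $C^1$ function defined on $O$. Moreover,*
   $$f_{\theta_0+w}(x)=f_{\theta_0}(x)+A(x)^\top w+o(\|w\|)\qquad(w\to0)$$
   *uniformly on $O\cap\mathcal X$, where $A=\frac{\partial}{\partial\theta}f_{\theta_0}$ is bounded and continuous.*

   (b) ***Regular Boundaries:*** *$\nabla g_{ij}\neq0$ on $K_{ij}$. The density $p$ is bounded on $O$, and continuous at $\sigma$-almost every point of $K$.*

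   (c) ***Null Edges and Junctions:*** *$\sigma(K_{ij}\setminus F_{ij})=0$.*

   (d) ***Localization:*** *For the outputs $\hat\theta,\hat\theta'$ of two independent runs,*
   $$\lim_{r\to\infty}\limsup_{m\to\infty}\ \Pr\Big(\mathcal D\big(\Delta(\hat\theta,\hat\theta')\setminus B_{r/\sqrt m}(K)\big)>0\Big)=0.$$

The Gaussian process of [10] is $G(x):=A(x)^\top Z$. If $a_{ij}(x)$ is column $i$ of $A(x)$ minus column $j$, then $G_i(x)-G_j(x)=\langle a_{ij}(x),Z\rangle$. The central object of our proof is the function
$$N(w):=\sum_{i<j}\int_{F_{ij}}\frac{p(y)\,|\langle a_{ij}(y),w\rangle|}{\|\nabla g_{ij}(y)\|}\,d\sigma(y),\qquad w\in\mathbb R^d.\tag{1}$$
Each $K_{ij}$ is a compact subset of a $C^1$ hypersurface, so it has finite surface measure. The integrands are bounded. Hence $N$ is a seminorm on $\mathbb R^d$, and in particular it is Lipschitz.

The second assertion below is Theorem 1 of [10].

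**Theorem 1.** *Assume the conditions above, and let $Z_1,Z_1',\dots,Z_q,Z'_q$ be independent copies of $Z$. For every fixed $q$, as $m\to\infty$,*
$$\sqrt m\,\hat\eta^k_{m,q}\ \longrightarrow\ W_q:=\frac1q\sum_{\ell=1}^qN(Z_\ell-Z'_\ell)\qquad\text{in distribution.}$$
*Furthermore, for every $\epsilon>0$ the following limit exists and satisfies*
$$\lim_{m\to\infty}\Pr\Big(\big|\sqrt m\,\hat\eta^k_{m,q}-\widehat{\mathrm{instab}}(\mathtt{A_k},\mathcal D)\big|>\epsilon\Big)=O(1/q)=o(q^{-1/2}),$$
*where*
$$\widehat{\mathrm{instab}}(\mathtt{A_k},\mathcal D):=\frac2{\sqrt\pi}\sum_{i<j}\int_{F_{ij}}\frac{p(y)\sqrt{\operatorname{Var}(G_i(y)-G_j(y))}}{\|\nabla g_{ij}(y)\|}\,d\sigma(y).$$

From now on we abbreviate $\mu:=\widehat{\mathrm{instab}}(\mathtt{A_k},\mathcal D)$. Passing through the seminorm $N$ removes three parts of the earlier proof:

- No normal approximation is made at individual points of $\mathcal X$. The central limit condition is applied only to the parameters.
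- No separate estimates are made near edges and junctions. The bound which justifies dominated convergence covers them too.
- No truncation has to be balanced against $q$. Chebyshev's inequality is applied to the limit $W_q$, so moments of the scaled estimator at finite $m$ are not needed.

The form of $N$ also gives a sharper bound with little extra work.

**Theorem 2.** *Under the same conditions, if $\mu>0$, then for all $q\ge 1$ and $\delta>0$,*
$$\lim_{m\to\infty}\Pr\Big(\big|\sqrt m\,\hat\eta^k_{m,q}-\mu\big|>\delta\mu\Big)\le2\exp\Big(-\frac{q\delta^2}{2\pi}\Big).$$

Thus, in the large sample limit, the number of pairs needed for a given relative accuracy can be chosen without knowing the dimension, the number of clusters, the algorithm or the distribution.

## 4 Do the Original Conditions Imply Ours?

The conditions of [10] are listed informally in the body of that paper, and made exact in its supplement. We go through them in order, covering both forms. (Details attributed to the supplement, here and above, are paraphrased from memory. Our proofs do not rely on them.) Two simple facts are needed.

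**Proposition 1.** *Assume Conditions 1, 2a and 2b.*

*(i) If $E\subseteq K_{ij}$ is a Borel set and $\operatorname{vol}(B_\epsilon(E))=o(\epsilon)$ as $\epsilon\to0$, then $\sigma(E)=0$.*

*(ii) Suppose that on some ball around $\theta_0$, the map $\theta\mapsto f_\theta(x)$ is continuous for each $x\in\mathcal X$. Suppose also that for some $C>0$ and all $\theta$ in this ball, every $x$ at which $f_\theta$ has a tied maximum lies in $B_{C\|\theta-\theta_0\|}(K)$. Then Condition 2d holds.*

**Consistency and central limit.** Our Condition 1 is the central limit condition of [10], and it implies consistency. The numbering of the clusters is fixed by the coordinates of $f_\theta$.

**Smoothness.** Condition 3a of [10] asks for smoothness in $x$ and $\theta$. In its exact form, $f_\theta(x)$ has uniformly bounded second derivatives in $\theta$ near $\theta_0$ and near the boundaries, and both $f_{\theta_0}$ and $\frac{\partial}{\partial\theta}f_{\theta_0}$ are twice differentiable in $x$. Taylor's theorem gives our Condition 2a.

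**Boundaries.** Condition 3b of [10] makes each boundary a hypersurface on which $\nabla g_{ij}\neq0$, with a neighborhood where $p$ is continuous. In its exact form, the hypersurface is compact, includes its edge, and has this neighborhood inside $\mathcal X$. Our Condition 2b follows by taking $O$ small. Since we ask only for continuity almost everywhere, we also allow boundaries which reach $\partial\mathcal X$ in a $\sigma$-null set, as is typical for $k$-means.

**Edges and intersections.** The points of $K_{ij}\setminus F_{ij}$ are those where $F_{ij}$ ends, at its edge or at another boundary. Condition 3c of [10] says that neighborhoods of these sets take up a negligible part of a thin strip around the boundary. In particular, their $\epsilon$-neighborhoods have volume $o(\epsilon)$. Proposition 1(i) gives our Condition 2c.

**Parametric stability.** The informal Condition 3d of [10] asks that the boundaries move smoothly with the parameter. They then move by $O(\|\theta-\theta_0\|)$, which is the situation of Proposition 1(ii). The exact form directly bounds the probability in our Condition 2d by $O(r^{-3-\delta})+o(1)$ for some $\delta>0$, where $o(1)$ refers to $m\to\infty$. We need no rate in $r$.

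## 5 Conclusions and Future Work

We proved the reliability theorem of Shamir and Tishby from a deterministic first order expansion of the clustering distance. The expansion also gives the limit distribution of the estimator for general frameworks, and a bound on its relative error which is the same for all of them.

The convergence in distribution in Thm. 1 does not use the normality of $Z$, so it holds for frameworks with other limit laws at the scale $1/\sqrt m$. On the other hand, dominated convergence gives no rate in $m$. It would be useful to know which quantitative assumptions on the density and the junctions lead to finite sample guarantees.

## References

[1] S. Ben-David, U. von Luxburg, and D. Pál. A sober look at clustering stability. In *Proceedings of COLT*, pages 5–19, 2006.

[2] V. Chernozhukov, I. Fernández-Val, and Y. Luo. The sorted effects method: discovering heterogeneous effects beyond their averages. *Econometrica*, 86(6), 2018. arXiv:1512.05635.

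[3] K. Feng, H. Hong, and D. Nekipelov. Statistical inference of optimal allocations I: regularities and their implications. arXiv:2403.18248.

[4] E. V. Khmaladze. Differentiation of sets in measure. *Journal of Mathematical Analysis and Applications*, 334:1055–1072, 2007.

[5] E. V. Khmaladze and W. Weil. Differentiation of sets – the general case. arXiv:1309.4945.

[6] J. Kim and D. Pollard. Cube root asymptotics. *The Annals of Statistics*, 18(1):191–219, 1990.

[7] R. Sadhu, Z. Goldfeld, and K. Kato. Stability and statistical inference for semidiscrete optimal transport maps. arXiv:2303.10155.

[8] O. Shamir and N. Tishby. Cluster stability for finite samples. In *Advances in Neural Information Processing Systems*, 2007.

[9] O. Shamir and N. Tishby. Model selection and stability in $k$-means clustering. In *Proceedings of COLT*, 2008.

[10] O. Shamir and N. Tishby. On the reliability of clustering stability in the large sample regime. In *Advances in Neural Information Processing Systems*, pages 1465–1472, 2008. With supplementary material.

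[11] U. von Luxburg. Clustering stability: an overview. arXiv:1007.1075, 2010.

---

# Supplementary Material

## A Proof of Thm. 1

Subsec. A.1 shows how to integrate over a shrinking strip. Subsec. A.2 applies this to the switching set of two fixed parameters, and Subsec. A.3 substitutes the random ones. The small number $t$ plays the role of $1/\sqrt m$.

### A.1 Integrating over a Shrinking Strip

**Lemma A.1.** *Let $g$ be $C^1$ near a compact set $H\subset\mathbb R^n$, with $g=0$ and $\nabla g\ne0$ on $H$. There is a constant $L$, depending only on $g$ and $H$, with the following property.*

*Fix $r>0$ and let $t\downarrow0$ along a sequence. Let $h_t$ be uniformly bounded measurable functions vanishing outside $B_{rt}(H)$, and let $h$ be a bounded Borel function on $H\times\mathbb R$. Suppose that for $\sigma$-almost every $y\in H$ and almost every $s\in\mathbb R$, we have $h_t(x_t)\to h(y,s)$ whenever*
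$$g(x_t)=ts\quad\text{and}\quad\|x_t-y\|\le Lt|s|\qquad\text{for all small }t.\tag{2}$$
*Then*
$$\frac1t\int h_t(x)\,dx\ \longrightarrow\ \int_H\int_{\mathbb R}\frac{h(y,s)}{\|\nabla g(y)\|}\,ds\,d\sigma(y).$$

*Proof.* At each point of $H$ some partial derivative of $g$ is nonzero, say $\partial_ng$. By the inverse function theorem, $x\mapsto(x_1,\dots,x_{n-1},g(x))$ maps an open neighborhood $V$ of that point diffeomorphically onto a bounded box $Q\times(-b,b)$, with $|\partial_ng|$ bounded away from zero on $V$. (For $n=1$, $Q$ is a single point of mass one.) Call the inverse map $\psi$. The zero set of $g$ in $V$ is the graph $y=\psi(z,0)$, $z\in Q$, whose surface element is
$$d\sigma(y)=\frac{\|\nabla g(y)\|}{|\partial_ng(y)|}\,dz.\tag{3}$$

Cover $H$ by finitely many such sets $V$. Choose $L$ so that on each of them the selected partial derivative is at least $1/L$ in absolute value. Take a continuous partition of unity near $H$, subordinate to this cover. It suffices to prove the claim with one of its members $\varphi$, supported in $V$, inserted on both sides. The substitution $x=\psi(z,ts)$ gives
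$$\frac1t\int\varphi\,h_t\,dx=\int_Q\int_{|s|<b/t}\Big(\frac{\varphi\,h_t}{|\partial_ng|}\Big)\big(\psi(z,ts)\big)\,ds\,dz.\tag{4}$$
If $M$ bounds $\|\nabla g\|$ near $H$, then $|g|\le Mrt$ on $B_{rt}(H)$ for small $t$. So the integrand in Eq. (4) is uniformly bounded and vanishes for $|s|>Mr$.

Fix $(z,s)$, and put $y=\psi(z,0)$ and $x_t=\psi(z,ts)$. These points satisfy Eq. (2), because the derivative of $\psi$ in its last argument has norm $1/|\partial_ng|\le L$. If $y\notin H$, then $h_t(x_t)=0$ for small $t$, since $H$ is closed. For almost every $(z,s)$ with $y\in H$, the hypothesis and Eq. (3) give $h_t(x_t)\to h(y,s)$. By dominated convergence, Eq. (4) tends to
$$\int_{\{z\in Q:\ y\in H\}}\int_{\mathbb R}\frac{\varphi(y)\,h(y,s)}{|\partial_ng(y)|}\,ds\,dz,$$
which is the required integral by Eq. (3). ∎

### A.2 The Switching Mass for Fixed Parameters

**Lemma A.2.** *Assume Conditions 2a–2c. For every $R>0$ and all sufficiently large $r$,*
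$$\lim_{t\downarrow0}\ \sup_{\|u\|,\|v\|\le R}\ \Big|\frac1t\,\mathcal D\big(\Delta(\theta_0+tu,\theta_0+tv)\cap B_{rt}(K)\big)-N(u-v)\Big|=0.$$

*Proof.* The ball of radius $R$ is compact and $N$ is continuous. It is therefore enough to take sequences $t\downarrow0$, $u_t\to u$, $v_t\to v$, with $u_t,v_t$ in this ball, and show that the scaled mass tends to $N(u-v)$. Write $\Delta_t:=\Delta(\theta_0+tu_t,\theta_0+tv_t)$.

Partition $B_{rt}(K)$ into sets $T^{ij}_t$, by assigning each point to the lexicographically first strip $B_{rt}(K_{ij})$ which contains it. Fix a pair $i<j$ with $K_{ij}\neq\emptyset$, and write $a=a_{ij}$. We apply Lemma A.1 with $H=K_{ij}$, $g=g_{ij}$, and
$$h_t:=p\cdot\mathbf 1_{\Delta_t\cap T_t^{ij}},\qquad h(y,s):=p(y)\,\mathbf 1(s\in I_y),$$
where $I_y$ is the open interval with endpoints $-\langle a(y),u\rangle$ and $-\langle a(y),v\rangle$. We take $r$ so large that $r\ge LR\max_{K_{ij}}\|a\|$ for each of the finitely many pairs. For small $t$ the strips lie in $O$, so the $h_t$ are uniformly bounded.

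It remains to check that $h_t(x_t)\to h(y,s)$ for points $x_t$ as in Eq. (2). By Conditions 2b and 2c, we may assume that $y\in F_{ij}$ and that $p$ is continuous at $y$. We may also assume that $s$ is not an endpoint of $I_y$. If $p(y)=0$, then $0\le h_t(x_t)\le p(x_t)\to0$, as required.

Otherwise $p(x_t)\to p(y)>0$, so $x_t\in O\cap\mathcal X$ for small $t$. Condition 2a gives $f_{\theta_0+tu_t}(x_t)\to f_{\theta_0}(y)$. Hence for small $t$ only $i$ and $j$ can attain the maximum. The choice between them is made by the sign of
$$f_{\theta_0+tu_t,i}(x_t)-f_{\theta_0+tu_t,j}(x_t)=t\big(s+\langle a(y),u\rangle+o(1)\big).$$
The same holds for $v_t$. So for small $t$, we have $x_t\in\Delta_t$ if and only if $s\in I_y$. This settles the case $s\notin I_y$.

If $s\in I_y$, then $|s|\le R\|a(y)\|$, so $\|x_t-y\|\le rt$ and $x_t\in B_{rt}(K_{ij})$. Also, $y$ lies in no other set $K_{i'j'}$, because by continuity both $i'$ and $j'$ attain the maximum of $f_{\theta_0}$ throughout that set. These sets are closed, so $x_t\in T^{ij}_t$ for small $t$. Thus $h_t(x_t)=p(x_t)\to p(y)$.

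Lemma A.1 therefore applies. Since $I_y$ has length $|\langle a(y),u-v\rangle|$, and $\sigma(K_{ij}\setminus F_{ij})=0$, it yields
$$\frac1t\,\mathcal D(\Delta_t\cap T^{ij}_t)\ \longrightarrow\ \int_{F_{ij}}\frac{p(y)\,|\langle a_{ij}(y),u-v\rangle|}{\|\nabla g_{ij}(y)\|}\,d\sigma(y).$$
Summing over $i<j$ gives $N(u-v)$. ∎

### A.3 Completing the Proof

**One pair.** Put $U_\ell:=\sqrt m(\hat\theta_\ell-\theta_0)$, $U'_\ell:=\sqrt m(\hat\theta'_\ell-\theta_0)$ and $\rho_\ell:=\mathcal D(\Delta(\hat\theta_\ell,\hat\theta'_\ell))$. Apply Lemma A.2 with $t=1/\sqrt m$. For any $\epsilon,R>0$ and all large $r$, it shows that
$$\limsup_{m\to\infty}\Pr\big(|\sqrt m\rho_\ell-N(U_\ell-U'_\ell)|>\epsilon\big)\le2\Pr(\|Z\|\ge R)+\beta(r),$$
where $\beta(r)$ is the $\limsup$ in Condition 2d. Letting $r\to\infty$ and then $R\to\infty$, we get
$$\sqrt m\,\rho_\ell-N(U_\ell-U'_\ell)\to0\quad\text{in probability.}\tag{5}$$

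**The estimator.** Let $\hat\rho_\ell$ be the fraction of $S^3$ which falls in $\Delta(\hat\theta_\ell,\hat\theta_\ell')$. Given the parameters, $m\hat\rho_\ell$ is binomial with $m$ trials and success probability $\rho_\ell$. By Eq. (5), $\rho_\ell\to0$ in probability, and $0\le\rho_\ell\le1$. Therefore
$$\mathbb E\big[m(\hat\rho_\ell-\rho_\ell)^2\big]=\mathbb E[\rho_\ell(1-\rho_\ell)]\to0.$$
Since $q$ is fixed, it follows that $\sqrt m\,\hat\eta^k_{m,q}-\frac1q\sum_\ell N(U_\ell-U'_\ell)\to0$ in probability. The $2q$ vectors $U_\ell,U_\ell'$ are independent, so they converge jointly in distribution to independent copies of $Z$. Continuity of $N$ and Slutsky's lemma give $\sqrt m\,\hat\eta^k_{m,q}\to W_q$ in distribution.

**Mean and variance.** A centered normal variable with standard deviation $\tau$ has mean absolute value $\tau\sqrt{2/\pi}$. Hence
$$\mathbb E|\langle a_{ij}(y),Z_1-Z_1'\rangle|=\frac2{\sqrt\pi}\sqrt{\operatorname{Var}(G_i(y)-G_j(y))},$$
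and Tonelli's theorem in Eq. (1) gives $\mathbb EW_q=\mu$. As $N$ is Lipschitz, $N(Z_1-Z_1')$ has finite variance. By Chebyshev's inequality,
$$\Pr(|W_q-\mu|>\epsilon)\le\frac{\operatorname{Var}N(Z_1-Z_1')}{q\epsilon^2}.\tag{6}$$

**Existence of the limit.** The probability in the theorem converges to the left side of Eq. (6), provided $W_q$ has no atom at $\mu\pm\epsilon$. If $\mu=0$, then $W_q=0$ almost surely and this is clear. Otherwise $W_q$ is distributed as $\Phi(\xi)=\|\xi\|\,\Phi(\xi/\|\xi\|)$, for a standard Gaussian vector $\xi\in\mathbb R^{qd}$ and a nonzero seminorm $\Phi$. The two factors are independent, and the first has a density. The second is almost surely positive, because the kernel of $\Phi$ is a proper subspace. So $W_q$ has no atoms, and Thm. 1 is proved. ∎

## B Proof of Thm. 2

By Subsec. A.3, the limit equals $\Pr(|W_q/\mu-1|>\delta)$. The sets $F_{ij}$ are disjoint. For $y\in F_{ij}$, let $\tau(y)$ be the standard deviation of $\langle a_{ij}(y),Z\rangle$. On the set where $\tau>0$, define
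$$\xi_y:=\frac{\langle a_{ij}(y),Z_1-Z_1'\rangle}{\sqrt2\,\tau(y)},\qquad d\nu(y):=\frac{2\,p(y)\,\tau(y)}{\sqrt\pi\,\mu\,\|\nabla g_{ij}(y)\|}\,d\sigma(y).$$
Each $\xi_y$ is standard normal, and $\nu$ is a probability measure. The set where $\tau=0$ almost surely contributes nothing to $N(Z_1-Z_1')$. Therefore, almost surely,
$$Y:=\frac{N(Z_1-Z_1')}\mu-1=\sqrt{\frac\pi2}\int\big(|\xi_y|-\mathbb E|\xi_y|\big)\,d\nu(y).$$

For independent standard normal variables $\xi,\xi'$ and any real $\alpha$, the usual symmetrization argument gives
$$\mathbb Ee^{\alpha(|\xi|-\mathbb E|\xi|)}\le\mathbb Ee^{\alpha(|\xi|-|\xi'|)}=\mathbb E\cosh\big(\alpha(|\xi|-|\xi'|)\big)\le\mathbb E\cosh\big(\alpha(\xi-\xi')\big)=e^{\alpha^2}.$$
Jensen's inequality for $\nu$ then yields $\mathbb Ee^{\lambda Y}\le e^{\pi\lambda^2/2}$ for all real $\lambda$. Now $W_q/\mu-1$ is an average of $q$ independent copies of $Y$. By Markov's inequality, each of its two tails beyond $\delta$ has probability at most $\exp(-q\lambda\delta+q\pi\lambda^2/2)$, for any $\lambda>0$. Taking $\lambda=\delta/\pi$ proves the theorem. ∎

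## C Proof of Proposition 1

(i) Cover $K_{ij}$ by finitely many neighborhoods $V$ as in the proof of Lemma A.1. In one of them, let $P:=\{z\in Q:\psi(z,0)\in E\}$. For each $z\in P$, the set $B_\epsilon(E)$ contains the segment of length $2\epsilon$ centered at $\psi(z,0)$ and parallel to the last axis. By Fubini's theorem,
$$2\epsilon\operatorname{vol}_{n-1}(P)\le\operatorname{vol}(B_\epsilon(E))=o(\epsilon).$$
So $P$ is a null set, and $\sigma(E\cap V)=0$ by Eq. (3).

(ii) Let $\theta,\theta'$ be within a small distance $\gamma$ of $\theta_0$, and let $x\in\mathcal X\setminus B_{C\gamma}(K)$. Along the segment from $\theta$ to $\theta'$, the maximizing index at $x$ is unique. By continuity it is locally constant, and hence constant. Thus $\Delta(\theta,\theta')\subseteq B_{C\gamma}(K)$. Taking $\gamma=r/(C\sqrt m)$ bounds the $\limsup$ in Condition 2d by $2\Pr(\|Z\|\ge r/C)$, which tends to zero as $r\to\infty$. ∎
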